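# Two-stage stochastic programs with sparse kinks: Hardy–Krause variation and convergence rates of scrambled nets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which linear two-stage integrands admit Quasi-Monte Carlo error estimates without smoothing and without low effective dimension. Let the random vector have independent components with regular densities, and let no component enter both the costs and the constraints. On a compact box, the integrand has bounded Hardy–Krause variation if and only if each kink involves at most *two* components. Scrambled nets attain the root mean square rate $O(n^{-1+\delta})$ for all $\delta>0$ if and only if each kink involves at most *three*. If each involves at most $w\ge2$, the rate is $O(n^{-1/2-1/(2\lfloor w/2\rfloor)+\delta})$, and no better exponent holds in all dimensions. The constants may depend on the dimension. Network recourse with random nodal prices has $w=2$.

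## Introduction

- Integrands of linear two-stage programs are continuous and piecewise linear-quadratic. They are usually regarded as outside classical Quasi-Monte Carlo (QMC) theory, because $\max\{\xi_1+\dots+\xi_d-\frac12,0\}$ has infinite Hardy–Krause variation for $d\ge3$ (Owen 05, Proposition 17).

- Known approaches, for sample size $n$ and dimension $d$:

  (a) ANOVA smoothing (Griebel-Kuo-Sloan 13, Leövey-Römisch 15, Heitsch-Leövey-Römisch 16). It leads to estimates of the form $C(\delta)n^{-1+\delta}+O(\sqrt\varepsilon)$. These need effective superposition dimension $d_S(\varepsilon)\le2$ and the *geometric condition* that no kink is parallel to a coordinate axis.

  (b) Preintegration, which replaces the integrand by a smoother one (Griewank-Kuo-Leövey-Sloan 18).

  (c) Direct estimates for scrambled nets. Lipschitz continuity gives $O(n^{-1/2-1/d})$. For piecewise smooth integrands the known gain over the Monte Carlo exponent is of order $1/d^*$, where $d^*$ counts the variables in all oblique boundaries together (He-Wang 15; see also Liu 24). The faster rates of Liu 25 require an integrable mixed derivative.

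- We consider the situation opposite to the geometric condition. *What happens if each single kink involves few variables, although the kinks together couple all $d$ of them?* Under (A1)–(A3) below, the answer is as follows.

| Most variables in one kink | Variation (compact box) | Root mean square error of scrambled nets |
|---|---|---|
| at most $2$ | finite | $O(n^{-1+\delta})$ |
| $3$ | infinite | between $cn^{-1}$ and $O(n^{-1+\delta})$ |
| $w\ge4$ | infinite | between $cn^{-\frac12-\frac3{2w}}$ and $O(n^{-\frac12-\frac1{2\lfloor w/2\rfloor}+\delta})$ |

- The difficulty lies where many kinks meet, since all variables may interact there. We bound the order of such interactions (Proposition 1) and convert the bound into estimates of mixed differences (Proposition 2). The second step adapts power counting for Feynman integrals (Weinberg 60, Hepp 66).

## Quasi-Monte Carlo methods

Let $D=\{1,\dots,d\}$ and let $\Xi=\prod_j\Xi_j$ be a product of closed intervals with nonempty interior. Let $P$ have the density $\prod_j\rho_j$ on $\Xi$, with marginal distribution functions $\varphi_j$. A point set in the unit cube is mapped by $(\varphi_j^{-1})_{j\in D}$ to scenarios $\xi^1,\dots,\xi^n$, and $\int f\,dP$ is approximated by $Q_n(f)=\frac1n\sum_if(\xi^i)$.

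For $u\subseteq D$ and $z\in\mathbb R^u$ put
$$\Delta^u_zf(\xi)=\sum_{v\subseteq u}(-1)^{|u\setminus v|}f(\xi+z_v),$$
where $z_v\in\mathbb R^d$ has the entries $z_j$ for $j\in v$ and zeros elsewhere.

For compact $\Xi$ and $a\in\Xi$, let $V_u(a)$ be the supremum of $\sum|\Delta^uf|$ over all grid partitions of the slice $\{\xi\in\Xi:\xi_j=a_j,\ j\notin u\}$. The Hardy–Krause variation is $V_{HK}(f)=\sum_{u\ne\emptyset}V_u(a)$, with $a$ the upper corner of $\Xi$. It is invariant under coordinatewise increasing homeomorphisms. Hence the Koksma–Hlawka inequality reads $|Q_n(f)-\int f\,dP|\le V_{HK}(f)D_n^*$, where $D_n^*$ is the star-discrepancy of the point set.

Now take a $(t,m,d)$-net in base $b$, with $n=b^m$, randomized by Owen's nested scrambling. Throughout, $t$ and $b$ are fixed, and $\hat e_n(f)$ is the root mean square error.

The *cells of level $k$* in coordinate $j$ are the sets $\varphi_j^{-1}([ib^{-k},(i+1)b^{-k}))$. Let $E_{j,k}$ be averaging over these cells with respect to $\rho_j$. For $k\in\mathbb N_0^u$ put $|k|=\sum_jk_j$ and
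$$\sigma^2_{u,k}=\Big\|\prod_{j\in u}(E_{j,k_j+1}-E_{j,k_j})\prod_{j\notin u}E_{j,0}\,f\Big\|^2_{L_2(P)}.$$

**Theorem** (Owen 97, 98). *For $f\in L_2(P)$,*
$$\hat e_n(f)^2=\frac1n\sum_{u\ne\emptyset}\sum_k\Gamma_{u,k}\sigma^2_{u,k},\qquad \Gamma_{u,k}=\frac1n\sum_{i,i'=1}^n\prod_{j\in u}\gamma_j(i,i').\tag{1}$$
*Here $\gamma_j(i,i')$ is $1$, $-1/(b-1)$ or $0$ according as the $j$th coordinates of the net points $i,i'$ share more than, exactly or fewer than $k_j$ leading digits. Moreover, $0\le\Gamma_{u,k}\le b^t(\frac{b+1}{b-1})^d$, and $\Gamma_{u,k}=0$ if $|u|+|k|\le m-t$.*

Draw $\xi$ from $P$. For each $j\in u$, draw $\xi'_j$ independently from $\rho_j$ conditioned on the level $k_j$ cell of $\xi_j$. The identity $2\operatorname{Var}Y=\mathbb E(Y-Y')^2$, applied in each coordinate, gives
$$\sigma^2_{u,k}\le\tau^2_{u,k}:=\Big\|\prod_{j\in u}(I-E_{j,k_j})f\Big\|^2_{L_2(P)}=2^{-|u|}\,\mathbb E\big|\Delta^u_{\xi'-\xi}f(\xi)\big|^2.\tag{2}$$

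Constants $c,C>0$ may change from line to line. They may depend on $d$, $t$, $b$, $P$ and the integrand, but not on $n$ or on the particular net.

## Two-stage linear stochastic programs

Consider $v(P)=\min\{\int f(x,\xi)P(d\xi):x\in X\}$, where $X$ is a convex polyhedron and
$$f(x,\xi)=\langle c_0,x\rangle+\inf\{\langle q(\xi),y\rangle:Wy=h(\xi)-T(\xi)x,\ y\ge0\}.$$
The matrix $W$ has full row rank, and $q,h,T$ are affine in $\xi$.

**Assumptions:**

**(A1)** The second stage is primal and dual feasible for all $(x,\xi)\in X\times\Xi$.

**(A2)** $P$ has a product density, and each $\rho_j$ is of one of two types:

- (a) $\Xi_j$ is compact and $c\le\rho_j\le C$ on $\Xi_j$.
- (b) $\rho_j\in C^\infty(\Xi_j)$ is positive in the interior, it and each of its derivatives are bounded, and all moments are finite.

**(A3)** No component of $\xi$ occurs both in $q$ and in $(h,T)$.

Type (b) includes normal, lognormal and exponential densities. We assume (A2) from now on and use (A3) only where stated.

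A function on $\Xi$ is called *piecewise polynomial* if it is continuous and is polynomial on each chamber cut out by finitely many hyperplanes, its *walls*. The hyperplanes bounding $\Xi$ count as walls. The *width* of a wall is the number of nonzero entries of its normal. A wall is a *kink* if the gradient jumps across a $(d-1)$-dimensional part of it in the interior of $\Xi$.

A *family* is a function that is jointly piecewise polynomial on $X\times\Xi$, with $X$ a polytope. We regard $X$ as full-dimensional in its affine hull. A single function is a family for which $X$ is a point.

**Lemma 1.** *Under (A1), $f(x,\cdot)$ is piecewise polynomial. As walls one may take the bounding hyperplanes of $\Xi$ and the zero sets of the nonconstant basic variables and reduced costs of all bases of $W$. If $T$ is deterministic and $X$ is bounded, $f$ is a family. Under (A3), the kinks and the bounding hyperplanes suffice as walls of $f(x,\cdot)$.*

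*Proof.* The optimal value of a linear program with fixed matrix is continuous on the set of primal and dual feasible data (Walkup-Wets 69). The listed functions are affine in $\xi$, and jointly affine in $(x,\xi)$ for deterministic $T$. Their signs are constant on a chamber. So one basis $B$ is optimal throughout the chamber, with value $\langle q_B,W_B^{-1}(h-Tx)\rangle$.

Under (A3) this value is affine in each $\xi_j$ separately. Two pieces that meet without a gradient jump differ by a multiple of the squared equation of the wall, so they coincide. ∎

**Theorem 1.** *Assume (A1) and (A2), fix $x\in X$ and write $f=f(x,\cdot)$. Let all walls have width at most $w$, where $w\ge2$. Let $w_0$ be the largest width of a kink, with $w_0=0$ if there is none.*

*(i) Let $\Xi$ be compact. Then $V_{HK}(f)<\infty$ if $w=2$, and $V_{HK}(f)=\infty$ if $w_0\ge3$.*

*(ii) For every $\delta>0$,*
$$\hat e_n(f)\le C(\delta)\,n^{-\frac12-\frac1{2\lfloor w/2\rfloor}+\delta}.$$
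*If $w_0\ge2$, then $\hat e_n(f)\ge c\,n^{-\frac12-\frac3{2w_0}}$ for large $n$.*

*(iii) In the upper bound, $1/\lfloor w/2\rfloor$ cannot be replaced by a larger number depending only on $w$.*

*Under (A3) one may take $w=\max\{2,w_0\}$. Then bounded variation on compact $\Xi$ is equivalent to $w_0\le2$, and the rate $O(n^{-1+\delta})$ for all $\delta>0$ is equivalent to $w_0\le3$.*

The next four sections treat arbitrary piecewise polynomial functions and end with the proof of Theorem 1.

## Local decomposition of piecewise polynomial functions

For $\xi\in\Xi$ let $\kappa(\xi)$ be the rank of the normals of the walls through $\xi$. The *face* of $\xi$ consists of the points that have the same position as $\xi$ relative to every wall. It is relatively open and has codimension $\kappa(\xi)$.

For small $y$ in the tangent cone of $\Xi$ at $\xi$ there is a finite expansion
$$f(\xi+y)=\sum_{\ell\ge0}f_{\xi,\ell}(y),$$
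with $f_{\xi,\ell}$ positively homogeneous of degree $\ell$. Each $f_{\xi,\ell}$ is a linear combination of dilates of $f(\xi+\cdot)$, so it is continuous and piecewise polynomial. It depends continuously on $\xi$ along a face, and $f_{\xi,0}$ is constant.

Call $(\xi,\ell,u)$ *active* if $u\ne\emptyset$ and $\Delta^uf_{\xi,\ell}\not\equiv0$. Then $\ell\ge1$. For given $\xi$ and $\ell$, the largest such $|u|$ is the exact superposition dimension of $f_{\xi,\ell}$. For $p\in\{1,2\}$ define
$$\alpha_p(f)=\min\Big\{\frac{p\ell+\kappa(\xi)}{|u|}:(\xi,\ell,u)\text{ active}\Big\},$$
with $\alpha_p(f)=p$ for constant $f$. Activity is an open condition along a face, and extra walls do not change $\kappa$ at a generic point of a face. Hence $\alpha_p$ does not depend on the choice of walls.

A generic point of a gradient jump gives an active triple with $\kappa=\ell=1$ and $u$ the support of the normal. So a kink of width $w_0$ implies
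$$\alpha_p(f)\le(p+1)/w_0.\tag{3}$$

For a family we use the same expansion jointly at $\zeta=(x,\xi)$. Differences always act on the second variable.

**Lemma 2.** *Suppose that $\Delta^uf_{\zeta,\ell}(x',\cdot)$ is nonzero on some box. Then this box contains a point $y$ such that, for arbitrarily small $\varepsilon>0$, the function $f(x+\varepsilon x',\cdot)$ has an active triple $(\xi+\varepsilon y,\ell',u)$ with $\ell'\le\ell$.*

*Proof.* Put $F_i=f_{\zeta,i}(x',\cdot)$. Repeated subdivision of the box gives a point $y$ such that $\Delta^uF_\ell$ vanishes identically in no neighbourhood of $y$. Thus $\Delta^u(F_\ell)_{y,\ell'}\not\equiv0$ for some $\ell'\le\ell$.

The part of degree $\ell'$ of $f(x+\varepsilon x',\cdot)$ at $\xi+\varepsilon y$ is $\sum_i\varepsilon^{i-\ell'}(F_i)_{y,\ell'}$. Its mixed difference on a suitable box is therefore a nonzero polynomial in $\varepsilon$. ∎

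**Lemma 3.** *Let $(\xi^0,\ell,u)$ be active. The face of $\xi^0$ contains a compact set $B$ with nonempty relative interior such that, for all $\xi\in B$ and small $\varepsilon$,*
$$\iint|\Delta^u_zf(\eta)|^p\,d\eta\,dz\ge c\,\varepsilon^{d+|u|+p\ell}.$$
*The integral is over $z\ge0$ and $\eta$ with $\eta,\eta+z_u\in\Xi\cap(\xi+[-\varepsilon,\varepsilon]^d)$.*

*Proof.* We may replace $\xi^0$ and $\ell$ so that $\ell$ is minimal among the active triples with this face and this $u$. Let $B$ be a small compact neighbourhood of $\xi^0$ in the face. Uniformly on $B$, we have $\Delta^uf(\xi+\cdot)=\Delta^uf_{\xi,\ell}+O(\varepsilon^{\ell+1})$. Homogeneity and continuity in $\xi$ give the claim. ∎

**Proposition 1.** *Let all walls have width at most $w\ge2$, and put $w_-=\lfloor w/2\rfloor$, $w_+=\lceil w/2\rceil$. Then every active triple satisfies*
$$|u|\le w_-\,\kappa(\xi)+w_+\,\ell.$$
*In particular, $\alpha_2(f)\ge1/w_-$. If $w=2$, then $\alpha_1(f)\ge1$ and $\alpha_2(f)\ge1+1/d$.*

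*Proof.* The consequences follow from $w_+\le2w_-$ and $\ell\ge1$.

Extend $f_{\xi,\ell}$ to $\mathbb R^d$ by composing it with the coordinatewise projection onto the tangent cone. This only deletes entries of normals in coordinates where $\xi$ lies on the boundary of $\Xi$. It increases neither the widths nor the rank. So it suffices to prove the following statement, in which derivatives are distributional.

> Let $F$ be continuous on a finite-dimensional space $V$, and polynomial of degree at most $\ell$ on each chamber of a finite set of linear forms of rank at most $\kappa$. Suppose that each form is nonzero on at most $w$ of the vectors $\beta_1,\dots,\beta_s$. If $\partial_{\beta_1}\cdots\partial_{\beta_s}F\ne0$, then $s\le w_-\kappa+w_+\ell$.

We use induction on $\kappa$. For $\kappa=0$, $F$ is a polynomial and $s\le\ell$.

*Reductions.* Write $V=V'\oplus V''$, where $V''$ is the common kernel of the forms. Then $F=\sum_\mu(y'')^\mu F_\mu(y')$, with $F_\mu$ continuous and piecewise polynomial of degree at most $\ell-|\mu|$. In a nonzero term of the product rule, at most $|\mu|$ derivatives fall on the monomial. Since $w_+\ge1$, it suffices to treat the $F_\mu$.

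We may thus assume that the forms span $V^*$ and that $\dim V=\kappa$. We may also assume that $s\ge1$ and that $F$ is homogeneous of degree $\ell$. Then $\ell\ge1$ by continuity, and all $\beta_j$ are nonzero.

Suppose that $s>w_-\kappa+w_+\ell$. Put $S=\{1,\dots,s\}$ and $\partial_J=\prod_{j\in J}\partial_{\beta_j}$. The forms vanishing at a point $y\ne0$ have rank at most $\kappa-1$. The induction hypothesis, applied near each such point, gives
$$\operatorname{supp}\partial_JF\subseteq\{0\}\quad\text{whenever }|J|\ge s-w_-.\tag{4}$$
The distribution $\partial_SF$ is homogeneous of degree $\ell-s$. By (4), its Fourier transform is a nonzero polynomial $Q$ of degree $s-\ell-\kappa$.

Partition $S$ into classes $U$ of parallel vectors, with directions $\beta_U$. Each class will give a factor of $Q$.

*Small classes, $|U|\le w_-$.* By (4), $\partial_{S\setminus U}F$ has a polynomial Fourier transform. So $\langle\beta_U,\cdot\rangle^{|U|}$ divides $Q$.

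*Large classes, $|U|>w/2$.* Some form is nonzero on $\beta=\beta_U$. Hence $|U|\le w$, and this form vanishes on every other large class. The directions of the large classes are therefore linearly independent, and there are at most $\kappa$ of them.

Put $G=\partial_{S\setminus U}\partial_\beta F$. Near $\pm\beta$ all walls are parallel to $\beta$. There $F$ is a polynomial along $\beta$ with continuous coefficients. So $\partial_\beta F$ is continuous there, with degree at most $\ell-1$ and walls of rank at most $\kappa-1$. We have
$$s-|U|\ge s-w>w_-(\kappa-1)+w_+(\ell-1).$$
By induction and homogeneity, $G$ vanishes on open cones around $\pm\beta$.

Suppose that $\partial_\beta^{i+1}G$ vanishes off the origin. Then $\partial_\beta^iG$ is invariant along $\beta$ on $V\setminus\mathbb R\beta$. Every line parallel to $\beta$ enters the cones, so $\partial^i_\beta G$ vanishes off the origin too. Descending from $\partial_\beta^{|U|-1}G$, a nonzero multiple of $\partial_SF$, we get $\operatorname{supp}G\subseteq\{0\}$. Hence $\langle\beta_U,\cdot\rangle^{|U|-1}$ divides $Q$.

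The factors from different classes are coprime. Thus $\deg Q\ge s-\kappa$, which contradicts $\ell\ge1$. ∎

## Estimates of mixed differences

The number $\alpha_p$ describes differences with equal step sizes. The next result shows that it controls all shapes of boxes.

**Proposition 2.** *Let $f$ be a family, $p\in\{1,2\}$, and $0\le\alpha\le\alpha_p(f(x,\cdot))$ for all $x\in X$. For all $x\in X$, $u\ne\emptyset$, $R\ge1$ and $H\in(0,\infty)^u$,*
$$\int_{0\le z\le H}\int|\Delta_z^uf(x,\xi)|^p\,d\xi\,dz\le CR^\nu\prod_{j\in u}H_j^{1+\alpha}.$$
*The inner integral is over $\xi$ with $\xi,\xi+z_u\in\Xi\cap[-R,R]^d$. The constant $C$ is independent of $x,R,H$, and $\nu$ depends only on $d$ and the degree of $f$.*

*Proof.* We may take $u=\{1,\dots,s\}$ and restrict to $0\le z_1\le\dots\le z_s$. The admissible $(x,\xi,z)$, without the bounds $R$ and $H$, form a finite union of full-dimensional polyhedra on which $\Delta^u_zf$ is polynomial. Each polyhedron is a finite union of full-dimensional generalized simplices, that is, convex hulls of affinely independent points and directions (Rockafellar 70, Theorems 17.1 and 19.1). Fix such a simplex $S$, with polynomial $Q\ne0$.

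*Coordinates.* Let $i_0$ be the largest index such that $z_{i_0}=0$ at some finite vertex of $S$. If there is none, put $i_0=0$ and take any finite vertex. Use this vertex as origin and the edges leaving it as a basis. The resulting coordinates $\lambda$ are nonnegative on $S$, and $S$ contains all small $\lambda\ge0$.

For $i>i_0$ we have $z_i\ge c$ on $S$. For $i\le i_0$, $z_i$ is a linear form in $\lambda$ with nonnegative coefficients. The supports of these forms satisfy $I_1\subseteq\dots\subseteq I_{i_0}$.

Let $\ell_i$ be the least total degree in $(\lambda_j)_{j\in I_i}$ of a monomial of $Q$. Let $r_i$ be the rank of $(\lambda_j)_{j\in I_i}$ on the directions with $x$ fixed. We claim that
$$p\ell_i+r_i\ge(1+\alpha)\,i\qquad(i\le i_0).\tag{5}$$

*Proof of (5).* Consider the face $S_i=S\cap\{z_i=0\}=S\cap\{\lambda_{I_i}=0\}$. For $v\subseteq\{i+1,\dots,s\}$ put $\pi_v(x,\xi,z)=(x,\xi+z_v)$. Choose a generic $\omega\in S_i$. Then $Q(\omega+\cdot)$ has a nonzero part of degree $\ell_i$, and every wall through $\pi_v\omega$ contains $\pi_vS_i$.

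For small increments that stay in $S$,
$$Q(\omega+(x',y,z'))=\sum_v\pm\sum_\ell\Delta^{\{1,\dots,i\}}_{z'}f_{\pi_v\omega,\ell}(x',y+z'_v).$$
Comparing the parts of degree $\ell_i$, we find $v$ and $x'$ with $\Delta^{\{1,\dots,i\}}f_{\pi_v\omega,\ell_i}(x',\cdot)\not\equiv0$. Let $\kappa$ be the rank of the $\xi$-parts of the normals of the walls through $\pi_v\omega$. No other walls pass through nearby points, so Lemma 2 gives $p\ell_i+\kappa\ge\alpha i$.

The equations of these walls, composed with $\pi_v$, vanish on $S_i$, and so do $z_1,\dots,z_i$. All of them are therefore linear combinations of $(\lambda_j)_{j\in I_i}$. For fixed $x$ they have rank $\kappa+i$. Thus $r_i\ge\kappa+i$, which proves (5).

*Integration.* Put $H'_i=\min\{1,H_i,\dots,H_s\}$. Set $\theta_i=H'_i/H'_{i+1}$ for $i<i_0$ and $\theta_{i_0}=H'_{i_0}$, so that all $\theta_i\le1$. In the region of integration $z_i\le2RH'_i$, and consequently
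$$\lambda_j\le CR\prod_{i:\,j\in I_i}\theta_i .$$
This gives $|Q|\le CR^{\deg Q}\prod_i\theta_i^{\ell_i}$.

For fixed $x$, choose coordinates from among the $\lambda_j$ with exactly $r_i$ of them in $I_i$ for each $i$. They show that the part of the region in $S$ has volume at most $CR^{2d}\prod_i\theta_i^{r_i}$. By (5), its contribution is at most a fixed power of $R$ times
$$C\prod_{i\le i_0}\theta_i^{(1+\alpha)i}=C\prod_{i\le i_0}(H'_i)^{1+\alpha}.$$
If the region meets $S$, then $H'_i\ge c/(2R)$ for $i>i_0$. The remaining factors can therefore be inserted at the cost of another power of $R$. ∎

## Variation of piecewise polynomial integrands

**Theorem 2.** *Let $\Xi$ be compact and $f$ piecewise polynomial. Then $V_{HK}(f)<\infty$ if and only if $\alpha_1(f)\ge1$. If this holds for all members of a family, their variations are uniformly bounded.*

*Proof.* Expanding a slice through $a'$ into mixed differences based on the slice through $a$ gives
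$$V_u(a')\le\sum_{v\supseteq u}V_v(a)\qquad(a,a'\in\Xi).\tag{6}$$

Let $\alpha_1\ge1$. In the interior of each slice, $(2/\varepsilon^2)^{|u|}\int_{[0,\varepsilon]^u}\Delta_z^uf\,dz$ converges in distributions to the mixed derivative $\partial^uf$ as $\varepsilon\to0$. By mollification and continuity of $f$, $V_u(a)$ is at most the total variation of this derivative. Hence it is at most the lower limit of the $L_1$-norms of these averages.

Fatou's lemma and Proposition 2 with $p=\alpha=1$ now give $\int_\Xi V_u(a)\,da\le C$. Averaging (6) over $a$ bounds $V_{HK}$, uniformly in a family.

Conversely, let $V_{HK}(f)<\infty$. By (6), all $V_u$ are bounded. Integrating over the translates of a grid of mesh $z$ yields $\int|\Delta_z^uf|\,d\xi\le C\prod_{j\in u}z_j$. For an active triple, apply Lemma 3 at $c\,\varepsilon^{\kappa-d}$ points of $B$ whose cubes are disjoint. This gives $c\,\varepsilon^{\kappa+|u|+\ell}\le C\varepsilon^{2|u|}$ for small $\varepsilon$, so $\kappa+\ell\ge|u|$. ∎

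## QMC quadrature error estimates

**Theorem 3.** *Let $f$ be a family with $\alpha_2(f(x,\cdot))\ge\alpha>0$ for all $x$. Then, for every $\delta>0$,*
$$\sup_{x\in X}\hat e_n(f(x,\cdot))^2\le C(\delta)\,n^{-1-\min\{\alpha,1\}+\delta}.$$
*If all densities are of type (a) and $n\ge2$, the bound is $Cn^{-1-\alpha}(\log n)^{d-1}$.*

*Proof.* Put $H_j=b^{-k_j}$ in (2). The pair $(\xi_j,\xi'_j)$ has density $K_j(a,a')=\rho_j(a)\rho_j(a')/H_j$ if $a,a'$ share a cell, and zero otherwise.

For type (a), $K_j\le CH_j^{-1}\mathbf 1\{|a-a'|\le CH_j\}$. If all densities are of this type, Proposition 2 gives $\tau^2_{u,k}\le Cb^{-\alpha|k|}$. Summing over $|k|>m-t-|u|$ in (1) proves the second claim.

For type (b), drop the index $j$ and let $a\neq a'$ share a cell. Take the interval of length $L=\min\{|a-a'|,H^{1/(N+1)}\}$ from $a$ towards $a'$. On it, $\rho$ differs from its Taylor polynomial of degree $N-1$ by at most $C_NL^N$. Equivalence of norms on polynomials gives
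$$\rho(a)\le C_N(H/L+L^N)\le 2C_NH/L .$$
For large $N$ it follows that $\rho(a)|a-a'|\le C_\delta RH^{1-\delta}$ on $[-R,R]$, and likewise for $a'$. Since $\rho$ is bounded, both types satisfy on $[-R,R]$
$$K_j(a,a')\le C_\delta R^2H_j^{-1-2\delta}\sum_{i\ge0}4^{-i}\,\mathbf 1\{|a-a'|\le2^iH_j\}.$$

Apply Proposition 2 with $\alpha'=\min\{\alpha,1-\delta\}$, for which the sums over $i$ converge. Points outside $[-R,R]^d$ contribute $O(R^{-N})$ for every $N$, by polynomial growth and the moment condition. Thus
$$\tau_{u,k}^2\le C_\delta R^{\nu+2d}\,b^{-(\alpha'-2\delta)|k|}+C_NR^{-N}.$$
Take $R=b^{\delta|k|}$ and $N\ge1/\delta$, and sum in (1). As $\delta$ may be arbitrarily small, the first claim follows. ∎

**Theorem 4.** *Let $f$ be piecewise polynomial and $n$ large.*

*(i) Let $t=0$ and let $(\xi^0,\ell,u)$ be active. If no coordinate is constant on the face of $\xi^0$, then $\hat e_n(f)^2\ge c\,n^{-1-(2\ell+\kappa(\xi^0))/|u|}$.*

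*(ii) If $t=0$ and $\alpha_2(f)\le1$, then $\hat e_n(f)^2\ge c\,n^{-1-\alpha_2(f)}$. So the exponent in Theorem 3 is exact in this case.*

*(iii) For any $t$, if the largest width of a kink is $w_0\ge2$, then $\hat e_n(f)^2\ge c\,n^{-1-3/w_0}$.*

*Proof.* (i) Take the level $k=\lceil m/|u|\rceil$ in all coordinates of $u$, and put $H=b^{-k}$. No two net points share a product of such cells. By (1), $\Gamma_{v,l}=1$ whenever $v\supseteq u$ and $l_j\ge k$ for $j\in u$. Hence $n\hat e_n^2\ge\tau^2_{u,k}$.

The set $B$ of Lemma 3 lies in the interior of $\Xi$, so the densities are bounded below near it. Remove from $B$ the points that have a coordinate within $c_1H$ of a cell endpoint. There are $O(1/H)$ endpoints and no coordinate is constant on $B$. So for small $c_1<1/2$, at least half of the measure of $B$ remains.

The remainder contains $cH^{\kappa-d}$ points at mutual maximum-norm distance at least $H$. Apply (2) and Lemma 3 with $\varepsilon=c_1H$ at these points:
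$$\tau^2_{u,k}\ge cH^{-|u|}H^{\kappa-d}H^{d+|u|+2\ell}=cH^{2\ell+\kappa}.$$

(ii) Among the triples attaining $\alpha_2$, choose one with least $\kappa$. Since $\alpha_2\le1$, we have $|u|\ge2$. Suppose that $\xi_j$ is constant on its face. Then the $j$th unit vector lies in the span of the normals through $\xi^0$.

By continuity, $\Delta^{u\setminus\{j\}}f_{\xi^0,\ell}$ is nonzero on a box in some slice $y_j=\text{const}\ne0$. Lemma 2 gives an active triple with set $u\setminus\{j\}$, degree at most $\ell$ and rank at most $\kappa-1$. Its ratio is at most
$$\frac{2\ell+\kappa-1}{|u|-1}\le\frac{2\ell+\kappa}{|u|}.$$
This contradicts the choice of the triple, so (i) applies.

(iii) Let $\langle a,\xi_u\rangle=a_0$ be a kink whose normal has support $u$, with $|u|=w_0$. Write $\xi=(\zeta,\eta)$ with $\zeta=\xi_u$. Let $Z$ be the set of solutions $\zeta$ in the interior of $\prod_{j\in u}\Xi_j$. For almost all $\zeta\in Z$ and $\eta$,
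$$f(\zeta+y,\eta)=(\text{affine in }y)+J(\zeta,\eta)\max\{\langle a,y\rangle,0\}+o(|y|).\tag{7}$$
The jump $J$ is polynomial on polyhedral pieces and is not almost everywhere zero.

*Step 1: components of $J$.* Choose $v\subseteq D\setminus u$ maximal with $\prod_{j\in v}(I-E_{j,0})J\ne0$. The empty set is allowed. We claim that $\prod_{j\in v}(I-E_{j,L})J\ne0$ for every $L$.

Consider a generic point of the intersection of the kink with an interior hyperplane $\eta_j=\text{const}$. Any third wall through this point has width $w_0+1$ and is not a kink. So the first degree part of $f$ there is continuous and linear on each of four quadrants. It follows that $J$ has equal limits from both sides of the hyperplane.

If the claim failed, $\Delta^vJ$ would vanish almost everywhere on boxes inside products of level $L$ cells. By the continuity just shown, we can cross the cell boundaries one coordinate at a time. Then $\Delta^vJ$ vanishes on almost all boxes, contrary to the choice of $v$.

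Let $\Pi_l=\prod_{j\in v}(E_{j,l_j+1}-E_{j,l_j})\prod_{j\notin u\cup v}E_{j,0}$ and $N=2b^t$. By the claim and the maximality of $v$, there are levels $l^1,\dots,l^N\in\mathbb N_0^v$, strictly increasing in every coordinate, with $\Pi_{l^r}J\ne0$. For $v=\emptyset$ these are all the empty level.

*Step 2: large components of $f$.* Fix $l=l^r$ and put $F(\zeta)=\Pi_lf(\zeta,\cdot)$. This is a locally Lipschitz function with values in $L_2$. By dominated convergence and Egorov's theorem, the analogue of (7) for $F$ holds uniformly on a compact set $B\subseteq Z$ of positive measure on which $\|\Pi_lJ(\zeta,\cdot)\|\ge c$.

Let $H=b^{-k}$ be small. Since $w_0\ge2$, no coordinate is constant on $Z$, and $\Delta^u$ annihilates affine functions. Selecting points as in (i), we find $cH^{1-w_0}$ product cells on each of which $\prod_{j\in u}(I-E_{j,k})F$ has squared norm at least $cH^{w_0+2}$.

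By the Lipschitz property, the levels that reach $k+A$ in some coordinate account for at most $Cb^{-2A}H^{w_0+2}$ of this. Fix $A$ large enough for all $r$. Then some $k'\in\{k,\dots,k+A-1\}^u$ satisfies $\sigma^2_{u\cup v,(k',l)}\ge cH^3$.

*Step 3: one gain is large.* Apply Step 2 to $l^r$ with $k=\lceil m/w_0\rceil+rA$. We obtain $N$ levels, strictly increasing in all coordinates of $u\cup v$, each with $\sigma^2\ge cn^{-3/w_0}$.

In (1), a pair $(i,i')$ contributes a negative term at no more than one of these levels, and that term is at least $-1$. By the net property, at most $nb^t$ pairs contribute at all. The diagonal pairs contribute $1$ to each gain. The $N$ gains therefore sum to at least $N-b^t=N/2$, so one of them is at least $1/2$. ∎

**Proof of Theorem 1.** Part (i) follows from Proposition 1, (3) and Theorem 2. Part (ii) follows from Proposition 1, Theorem 3 and Theorem 4(iii). Lemma 1 then gives the equivalences under (A3).

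For (iii), let $k\ge1$ and split $D$ into a block $u_0$ of size $w_+$ and blocks $u_1,\dots,u_k$ of size $w_-$. Let $P$ be uniform on $[-1,1]^d$, and consider the recourse function
$$f(\xi)=\min\Big\{y:y\ge\sum_{j\in u_i}\xi_j,\ i=0,\dots,k\Big\}.$$
Its walls have width at most $w$.

The distribution $\partial_0\cdots\partial_k\max\{s_0,\dots,s_k\}$ is nonzero, since the mixed difference over $[0,1]^{k+1}$ is $\pm1$. It is supported on the diagonal and invariant along it. Transversally to the diagonal its Fourier transform is a nonzero polynomial, so further derivatives $\partial_i$ do not annihilate it.

Thus $(0,1,D)$ is active with $\kappa=k$, and no coordinate is constant on its face. For Faure nets, Theorem 4(i) gives
$$\hat e_n(f)^2\ge c\,n^{-1-(k+2)/(kw_-+w_+)}.$$
The fraction tends to $1/w_-$ as $k\to\infty$. ∎

## Error estimates for optimal values

Let $P_n$ be the uniform distribution on the scenarios.

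**Corollary.** *Assume (A1) and (A2). Let $X$ be nonempty and bounded and let $T$ be deterministic. Suppose that every basic variable and every reduced cost involves at most $w\ge2$ components of $\xi$. Then scrambled nets satisfy*
$$\mathbb E|v(P)-v(P_n)|\le C(\delta)\,n^{-\frac12-\frac1{2\lfloor w/2\rfloor}+\delta}.$$
*If $w=2$ and $\Xi$ is compact, then $|v(P)-v(P_n)|\le CD_n^*$ for every point set.*

*Proof.* The last claim follows from the uniform bound in Theorem 2. For the first we localize by convexity, in the spirit of Hjort-Pollard 93.

Let $F$ and $F_n$ be the two convex objectives, $e=F_n-F$, and $\varepsilon^2=\sup_x\mathbb E\,e(x)^2$. By Theorem 3 and Proposition 1, it suffices to bound the expected error by $C\varepsilon$. We may assume that $0$ minimizes $F$ and that $X$ has positive dimension. Put $v=v(P)$. Clearly $v(P_n)-v\le e(0)$.

For $\eta>0$ let $K=\{x\in X:F(x)\le v+\eta\}$. Use the norm with unit ball $K-K$, and put $K'=\{x\in X:\|x\|\le4\}$. Then $\operatorname{vol}K'\le C\operatorname{vol}K$, with $C$ depending only on $\dim X$ (Rogers-Shephard 57).

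Suppose that $v(P_n)<v-2\eta$, and let $x_n$ minimize $F_n$. Put $x_0=x_n$ if $x_n\in K'$, and $x_0=4x_n/\|x_n\|$ otherwise. For $y\in K$ let $y'=(x_0+y)/2\in K'$.

- In the first case, $F_n(x_0)<v-2\eta$ and $F(y')\ge v$.
- In the second case, $F_n(x_0)\le v+e(0)$. Also $\|y'\|>1$, so $F(y')>v+\eta$.

In both cases convexity of $F_n$ gives $\eta\le|e(0)|+|e(y)|+2|e(y')|$. Averaging over $y\in K$, we obtain
$$\eta\le|e(0)|+\frac{C}{\operatorname{vol}K'}\int_{K'}|e(x)|\,dx .$$
The right-hand side has $L_2$-norm at most $C\varepsilon$. So $v(P_n)<v-2\eta$ has probability at most $\min\{1,C\varepsilon^2/\eta^2\}$. Integration over $\eta$ completes the proof. ∎

## Recourse models of small width

**Question:** Which two-stage models have small width for large $d$?

**Partial answer:** Consider second-stage constraints $My=h-Tx$ and $0\le y\le\bar y(x)$, with deterministic data and $\bar y$ affine. Let each cost coefficient depend on at most one component of $\xi$. Every reduced cost has the form $\langle q(\xi),y\rangle$, where $y$ is a circuit of $M$, that is, a nonzero kernel vector of minimal support.

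**Example 1 (few coupling constraints).** If $M$ has $r$ rows, a circuit has at most $r+1$ nonzero entries. One coupling constraint therefore gives bounded variation on compact $\Xi$. Two coupling constraints give the rate $O(n^{-1+\delta})$, for any number of random prices.

**Example 2 (networks with random nodal prices).** Let $M$ consist of a network matrix and $r$ further rows. Gains and losses are allowed, so each column of the network part has at most two nonzero entries, of arbitrary size. Let random costs occur only in columns with a single network entry. These describe purchases or sales at a node.

A circuit with $k$ columns has rank $k-1$. It therefore meets at least $k-1-r$ network rows, each at least twice. If $s$ of its columns have a single network entry, then $2k-s\ge2(k-1-r)$. Hence we may take $w=2r+2$, and
$$\hat e_n(f)=O\big(n^{-\frac12-\frac1{2r+2}+\delta}\big)$$
for networks of any size. For $r=0$ and compact $\Xi$, the Koksma–Hlawka inequality applies.

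**Remark.** Let $h(\xi)=\xi$ and $\Xi=\mathbb R^d$, with $q$ and $T$ fixed. The kinks are then orthogonal to the edges of the dual feasible polytope. So the variation is bounded on every compact box exactly when each edge vector has at most two nonzero entries. Such polytopes are called *polybasic* (Fujishige-Makino-Takabatake-Kashiwabara 04).

**Question:** What happens for correlated normal data $\xi=A\eta+\mu$?

**Answer:** The results apply to the integrand as a function of the standard normal vector $\eta$. A normal $a$ then becomes $A^\top a$. If every row of $A$ has at most $k$ nonzero entries, the widths grow at most by the factor $k$. A generic factorization gives every kink width $d$, which is the geometric condition. If a kink exists and $d\ge4$, Theorem 1 then excludes the asymptotic rate $n^{-1+\delta}$ for scrambled nets. This does not preclude good observed rates at moderate $n$.

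## Conclusions

- Under (A1)–(A3), the number of variables in a single kink decides both questions. Two is the threshold for bounded variation on a compact box, and three is the threshold for the rate $O(n^{-1+\delta})$ of scrambled nets.

- The estimates concern the whole integrand and contain no ANOVA remainder. For deterministic $T$ and bounded $X$, the upper bounds carry over to optimal values.

- The upper-bound exponents in Theorem 1 are independent of $d$, but we have not controlled the growth of the constants. Finding weight conditions that keep them bounded remains open.
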